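# On the role of the neighborhood in the long step V-space method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sturm and Zhang obtained an $O(n\log(1/\epsilon))$ iteration bound for long step path-following in semidefinite programming by linearizing the square roots of the eigenvalues of $XZ$. Their iterates are confined to a wide neighborhood of the central path. We ask whether this V-space direction still works if the neighborhood is removed, and each step goes a fixed fraction $\alpha\in(0,1)$ of the way to the boundary. We use feasible iterates, a common primal-dual step length and a fixed centering parameter $\gamma\in(0,1)$. For linear programming the answer is yes. The duality gap decreases linearly, at a rate that depends only on $n$, $\gamma$, $\alpha$ and the initial centrality, although the resulting bound is not polynomial. For semidefinite programming the answer is no. If $n\ge3$ and $\alpha>3\gamma/((1-\gamma)\sqrt{n-2})$, the iterates can start on the central path and converge to a nonoptimal pair. For $\gamma\le1/2$, this threshold is sharp up to a constant factor. The square root is the borderline case: linearizing any power in $(1/2,1]$ of the eigenvalues gives convergence for every $\alpha$.

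**Key words.** semidefinite programming, linear programming, long step path following, V-space direction, step length.

## 1. Introduction

The long step path-following method of Kojima, Mizuno and Yoshise [5] was carried over from linear to semidefinite programming by Monteiro [6]. The iteration bound $O(n\log(1/\epsilon))$ of the linear case was then recovered in two ways. Monteiro and Y. Zhang [7] used the Nesterov–Todd direction [9], which linearizes the eigenvalues of $XZ$. Sturm and S. Zhang [10] used the *V-space direction* [11], which linearizes their square roots. In linear programming, the latter is also known from the work of Darvay [2]. Both analyses keep the iterates in the wide neighborhood $\lambda_{\min}(XZ)\ge\theta^2\mu$, with $\theta$ constant. They reveal no difference between the two directions, nor between linear and semidefinite programming.

There is, however, a reason to expect a difference. The scaled V-space direction stays bounded when an eigenvalue of $XZ$ tends to zero, whereas the Nesterov–Todd direction blows up. Can such a bounded direction keep the iterates away from the boundary, or is this done by the neighborhood? To find out, we put $\theta=0$, fix the centering parameter $\gamma\in(0,1)$, and go a fraction $\alpha\in(0,1)$ of the way to the boundary. For feasible iterates with a common primal-dual step length, we prove the following.

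* In linear programming, the V-space method converges linearly for every $\alpha$. Its iterates lose at most a factor $c(n,\gamma,\alpha)$ of their initial centrality, whatever the data (Theorem 3.1).
* In semidefinite programming of order $n\ge3$, it can converge from a central point to a nonoptimal pair if $\alpha>3\gamma/((1-\gamma)\sqrt{n-2})$ (Theorem 4.1). This covers, for example, $n=3$, $\gamma=0.2$ and $\alpha=0.9$. It always converges if $\gamma\le1/2$ and $\alpha\le\gamma/(4\sqrt n)$ (Theorem 4.2).
* If the neighborhood is kept, the worst case iteration count of the method in [10] has the exact order $n/(\gamma\theta)$ times the logarithm of the gap reduction. This holds for $\gamma,\theta\le1/2$, when $n$ and the reduction are sufficiently large (Theorem 4.3).
* Among the linearizations of the powers $p\in(0,1]$ of the eigenvalues, the method without a neighborhood solves all strictly feasible primal-dual pairs of semidefinite programs if and only if $p>1/2$ (Theorems 4.1 and 5.1).

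The constants in Theorems 3.1 and 5.1 are doubly exponential in $n$, so these theorems do not give polynomial bounds.

The closest negative result is due to Muramatsu and Vanderbei [8], who showed that several primal-dual *affine scaling* methods fail for semidefinite programming. Those methods have no centering term, and the Nesterov–Todd version converges on their example. Our failure occurs with Nesterov–Todd scaling and a fixed amount of centering. On the positive side, Kojima, Megiddo and Mizuno [4] gave convergent step length rules for the classical direction in linear programming that use neither a neighborhood nor a potential function. Lower bounds in terms of $n$ for long step methods go back to Todd and Ye [12]. The point of Theorem 4.3 is the dependence on $\theta$.

The main work lies in Theorem 3.1. In view of Theorem 4.1, its proof has to use a property that semidefinite programming lacks. This property is the finiteness of the number of complementarity patterns.

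**Notation.** We write $X\bullet Y=\mathrm{tr}\,X^{\mathrm T}Y$ and $\|X\|_F^2=X\bullet X$, and $\|\cdot\|$ is the Euclidean norm. The semidefinite order is denoted by $\succeq$, and $\lambda_i$ stands for the $i$-th smallest eigenvalue. Products, quotients and square roots of vectors are componentwise, and $\mathbf 1$ is the all-one vector. For an index set $S$ with complement $\bar S$, we let $\langle x,z\rangle_S=\sum_{i\in S}x_iz_i$.

### 1.1. Problem statement

Let $\mathcal L$ be a linear space of symmetric $n\times n$ matrices, and let $B$ and $C$ be symmetric. We consider the primal-dual pair

$$(P)\quad\min\{C\bullet X\mid X\in B+\mathcal L,\ X\succeq0\},\qquad (D)\quad\min\{B\bullet Z\mid Z\in C+\mathcal L^\perp,\ Z\succeq0\}.$$

Both problems are assumed to have positive definite feasible solutions. The duality gap of a feasible pair is $X\bullet Z=n\mu$. For $0\le\theta\le1$, let $\mathcal N(\theta)$ be the set of feasible pairs with $\lambda_1(XZ)\ge\theta^2\mu$. Thus $\mathcal N(0)$ is the whole feasible set, and the positive definite pairs in $\mathcal N(1)$ form the central path. Linear programming is the case in which the data and the iterates are diagonal.

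### 1.2. Search directions

For a positive definite feasible pair there is an invertible matrix $L_d$ with

$$L_d^{-1}XL_d^{-\mathrm T}=L_d^{\mathrm T}ZL_d=V=\mathrm{diag}(v_1,\dots,v_n),$$

where $v_i>0$ and the $v_i^2$ are the eigenvalues of $XZ$; see [10, 11]. For $0<r\le2$, linearizing the equation $V^r=(\gamma\sqrt\mu)^rI$ gives

$$D_v=\mathrm{diag}(d_1,\dots,d_n):=\frac1r\left((\gamma\sqrt\mu)^rV^{1-r}-V\right).$$

The search direction is the unique solution of

$$D_x+D_z=D_v,\qquad\Delta X=L_dD_xL_d^{\mathrm T}\in\mathcal L,\qquad\Delta Z=L_d^{-\mathrm T}D_zL_d^{-1}\in\mathcal L^\perp. \tag{1}$$

The choice $r=1$ is the V-space direction $D_v=\gamma\sqrt\mu I-V$, and $r=2$ is the Nesterov–Todd direction. The power $p$ mentioned above equals $r/2$. Following [10], we put $X(t)=X+2t\Delta X$, $Z(t)=Z+2t\Delta Z$ and $n\mu(t)=X(t)\bullet Z(t)$.

### 1.3. Step length rules

Let $t(\theta)$ be the largest $\bar t$ such that $(X(t),Z(t))\in\mathcal N(\theta)$ for all $t\in[0,\bar t]$. In particular, $t(0)$ is the step to the boundary of the cone.

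**Algorithm 1.** Given are $r\in(0,2]$, $\gamma\in(0,1)$, $\theta\in[0,1)$ and a positive definite pair $(X^{(0)},Z^{(0)})\in\mathcal N(\theta)$. Repeat for $k=0,1,\dots$:

**Step 1** Solve (1) at $(X^{(k)},Z^{(k)})$.

**Step 2** Choose a step length $t_k$ by one of the following rules.

* *Rule A.* $t_k=\alpha\,t_k(\theta)$, with $\alpha\in(0,1)$ fixed.
* *Rule B* (for $\theta>0$). Any $t_k\ge t_k(\theta)/2$ that leads to a pair in $\mathcal N(\theta)$.

**Step 3** Set $(X^{(k+1)},Z^{(k+1)})=(X^{(k)}(t_k),Z^{(k)}(t_k))$.

The method of [10] is Rule B with $r=1$. It includes Rule A if $\alpha\ge1/2$ and $\theta>0$. Throughout, we let

$$\beta:=1-\alpha .$$

Multiplying $B$, $C$ and the iterates by a common positive number does not change the step lengths. We may therefore assume that $\mu=1$ at any one iterate.

## 2. Basic estimates

Let $Q:=D_x-D_z$. Since $D_x\bullet D_z=0$, we have $\|Q\|_F=\|D_v\|_F$, and this number bounds $\|D_x\|_F$ and $\|D_z\|_F$. The transformed primal and dual solutions after a step $t$ are $V+tD_v\pm tQ$. We write $\Sigma_j(t)$ for the sum of the $j$ smallest eigenvalues of $X(t)Z(t)$. Parts (a) and (b) of the first lemma extend the estimates in [10].

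**Lemma 2.1.** *(a) For $t\ge0$ there holds $\mu(t)\le(1-2t(1-\gamma^r)/r)\mu$. In particular, $t(0)\le r/(2(1-\gamma^r))$.*

*(b) For $0\le t<t(0)$,*

$$\Sigma_j(t)\ge\min_{|S|=j}\sum_{i\in S}(v_i+td_i)^2-t^2\|D_v\|_F^2 .$$

*(c) If $0\le t'\le t\le\alpha t(0)$, then $\lambda_i(X(t)Z(t))\ge\beta^2\lambda_i(X(t')Z(t'))$ for all $i$.*

**Proof:**
We have $n\mu(t)=n\mu+2tV\bullet D_v$, and $\mathrm{tr}\,V^{2-r}\le n\mu^{1-r/2}$ by Jensen's inequality. This gives (a).

The matrix $X(t)Z(t)$ has real eigenvalues and is similar to $(V+tD_v+tQ)(V+tD_v-tQ)$. Triangularize the latter by an orthogonal matrix, with the eigenvalues in increasing order, and let $U$ consist of the first $j$ columns of that orthogonal matrix. A skew-symmetric matrix has trace zero, so

$$\Sigma_j(t)=\mathrm{tr}\,U^{\mathrm T}\left((V+tD_v)^2-t^2Q^2\right)U .$$

Ky Fan's minimum principle now gives (b).

Finally, $X(t)$ is a convex combination of $X(t')$ and $X(t(0))\succeq0$, with weight at least $\beta$ on $X(t')$. Hence $X(t)\succeq\beta X(t')$, and likewise for $Z$. The eigenvalues of a product of two positive definite matrices are monotone in each factor, which proves (c). □

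The next lemma is the step length bound of [10], without the restriction $\gamma\le2\theta$.

**Lemma 2.2.** *Let $r=1$. Then $\|D_v\|_F^2\le2n\mu$. If $(X,Z)\in\mathcal N(\theta)$ with $0<\theta<1$, then $t(\theta)\ge\gamma\theta(1-\theta)/n$.*

**Proof:**
The first claim follows from $d_i^2\le\gamma^2\mu+v_i^2$. Let $\mu=1$, and let $t\le\gamma\theta(1-\theta)/n$ with $0\le t<t(0)$. By Lemma 2.1(b),

$$\Sigma_1(t)\ge((1-t)\theta+t\gamma)^2-2nt^2\ge\theta^2(1-2t(1-\gamma)).$$

The right side is at least $\theta^2\mu(t)$. It is also at least $\theta^2/2$, so the boundary of the cone is not reached in this range of $t$. □

To prove convergence, it suffices to bound the loss of centrality.

**Lemma 2.3.** *Let $1\le r\le2$ and $(X,Z)\in\mathcal N(\bar\theta)$ with $\bar\theta>0$. If $0\le\theta\le\bar\theta/2$, then a step of Rule A multiplies the duality gap by at most*

$$1-\frac{\alpha(1-\gamma)\bar\theta^{\,r}}{6\sqrt n}. \tag{2}$$

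**Proof:**
Let $\mu=1$. From $|d_i|\le\max(v_i^{1-r},v_i)$ we get $\|D_v\|_F^2\le2n\bar\theta^{\,2-2r}$, so that $t(0)\ge\bar\theta^{\,r}/(2\sqrt{2n})$. Lemma 2.1(a) and (c), the latter with the fraction $1/2$, show that $t(\theta)\ge t(0)/2$. Now apply Lemma 2.1(a) and $2(1-\gamma^r)/r\ge1-\gamma$. □

## 3. Convergence for linear programming

In this section $r=1$, and the iterates are positive vectors $x^k,z^k$. We allow arbitrary step lengths $0<t_k\le\alpha t_k(0)$, and put $h_k=2t_k$. With $v^k=\sqrt{x^kz^k}$ and $w^k=\sqrt{x^k/z^k}$, system (1) reads

$$d_x^k+d_z^k=d^k=\gamma\sqrt{\mu_k}\,\mathbf 1-v^k,\qquad\Delta x^k=w^kd_x^k\in\mathcal L,\qquad\Delta z^k=d_z^k/w^k\in\mathcal L^\perp .$$

We study a set $S$ of components of $v^k$ that are much smaller than the others. Their share of the gap, $\Gamma_k:=\langle x^k,z^k\rangle_S$, satisfies

$$\Gamma_{k+1}=\Gamma_k+h_k\langle v^k,d^k\rangle_S+h_k^2\langle\Delta x^k,\Delta z^k\rangle_S. \tag{3}$$

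The middle term is the gain from centering, and the last term is the possible loss. We will compare the iterates with pairs that are exactly complementary on $S$. The comparison shows that the loss can exceed the gain only near a change of the complementarity pattern.

### 3.1. Windows

Fix a nonempty proper subset $S$ and numbers $0<\delta\le G\le\zeta\le\gamma/2$. Let

$$\kappa:=\gamma/4,\qquad H:=G^2/(\beta\kappa\delta).$$

We call a range $[J,K]$ of iterations a *window* if $\mu_K=1$ and

$$\delta^2\le\Gamma_k\le G^2,\qquad v_i^k\ge\zeta\quad\text{for }i\in\bar S,\ J\le k\le K .$$

Its *length* is $T=\sum_{J\le k<K}h_k$. The window is *short* if

$$T\le\frac{\zeta}{4\sqrt n}\quad\text{and}\quad\eta^2T\le\kappa\delta,\qquad\text{where }\eta:=\frac{48nT}{\zeta}. \tag{4}$$

With a window we associate the linear map $Y(x,z):=(x/w^J+w^Jz)_{\bar S}$. For $x\in\mathcal L$ and $z\in\mathcal L^\perp$, orthogonality gives

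$$\langle x,z\rangle_S=-\langle x/w^J,w^Jz\rangle_{\bar S}\ge-\tfrac14\|Y(x,z)\|^2. \tag{5}$$

**Lemma 3.1.** *Every step in a window satisfies $\langle v^k,d^k\rangle_S\ge2\kappa\sqrt{\Gamma_k}$ and*

$$\Gamma_{k+1}\ge\beta\left(\Gamma_k+\kappa h_k\sqrt{\Gamma_k}\right), \tag{6}$$

*and therefore $h_k\le H$. If the window is short, then also*

$$\Gamma_{k+1}\ge\Gamma_k-nh_k^2, \tag{7}$$

*and any two of the vectors $Y(\Delta x^k,\Delta z^k)$, $J\le k<K$, are at a distance of at most $\eta$.*

**Proof:**
The gap decreases, so $\mu_k\ge1$. Hence $d_i^k\ge\gamma/2$ for $i\in S$, which proves the first claim. The numbers $a=h_k\Delta x_i^k/x_i^k$ and $b=h_k\Delta z_i^k/z_i^k$ are at least $-\alpha$, and their sum is $h_kd_i^k/v_i^k$. From $(a+\alpha)(b+\alpha)\ge0$ we get

$$(1+a)(1+b)\ge1-\alpha^2+\beta(a+b)\ge\beta(1+a+b).$$

Multiplying by $(v_i^k)^2$ and summing over $S$ yields (6).

Now let the window be short. Since $\mu_{k+1}\ge(1-h_k)\mu_k$, we have $\mu_k\le1+2T\le2$, so that $\|d^k\|^2\le4n$. Thus

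$$\langle\Delta x^k,\Delta z^k\rangle_S=-\langle d_x^k,d_z^k\rangle_{\bar S}\ge-\tfrac14\|d^k\|^2\ge-n,$$

and (7) follows from (3).

Put $\phi=2\sqrt nT/\zeta$, so that $T\le\phi\le1/2$. For $i\in\bar S$, step $k$ changes $x_i$ and $z_i$ by a relative amount of at most $2\sqrt nh_k/\zeta$. Hence $x_i^k/x_i^J$ and $z_i^k/z_i^J$ lie in $[1-\phi,(1-\phi)^{-1}]$. It follows that $w_i^k/w_i^J$, $w_i^J/w_i^k$ and $v_i^k/v_i^J$ are within $2\phi$ of $1$. Consequently,

$$\|Y(\Delta x^k,\Delta z^k)-d^k_{\bar S}\|\le8\sqrt n\,\phi,\qquad\|d^k_{\bar S}-(\gamma\mathbf 1-v^J)_{\bar S}\|\le\sqrt n\,T+2\phi\sqrt{2n}\le4\sqrt n\,\phi .$$

All vectors $Y(\Delta x^k,\Delta z^k)$ therefore lie in one ball of radius $12\sqrt n\,\phi=\eta/2$. □

### 3.2. Complementarity patterns

For each $k$ in a window, let $p^k$ solve

$$\min\left\{(z^k)^{\mathrm T}p+\tfrac12\left\|(p/w^J)_{\bar S}-Y(x^k,z^k)\right\|^2\ \middle|\ p\in x^k+\mathcal L,\ p_S\ge0\right\}.$$

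A solution exists, because $x^k$ is feasible and the objective is coercive on $\{p\mid p_S\ge0\}$. Let $q^k_S$ be a multiplier for the constraints $p_S\ge0$, and define $q^k_{\bar S}$ by the equation $Y(p^k,q^k)=Y(x^k,z^k)$. The optimality conditions then state that

$$p^k\in x^k+\mathcal L,\qquad q^k\in z^k+\mathcal L^\perp,\qquad p^k_S\ge0,\qquad q^k_S\ge0,\qquad\langle p^k,q^k\rangle_S=0 .$$

We call $\{i\in S\mid p_i^k>0\}$ the *pattern* of iteration $k$. As is standard in parametric complementarity [1], two solutions with the same pattern can be interpolated linearly. This gives the key estimate.

**Lemma 3.2.** *Let $a<b$ be iterations in a short window that have the same pattern. Put $\sigma_k=\sum_{a\le l<k}h_l$ and $\tau_k=\sum_{k\le l<b}h_l$. Then for $a<k<b-1$,*

$$\Gamma_{k+1}\ge\Gamma_k+h_k\left(\kappa\sqrt{\Gamma_k}-\frac{\Gamma_k}{\sigma_k}-\frac{\Gamma_{k+1}}{\tau_{k+1}}\right). \tag{8}$$

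**Proof:**
Let $\bar p=(p^b-p^a)/\sigma_b$ and $\hat p^k=p^a+\sigma_k\bar p=p^b-\tau_k\bar p$, and define $\bar q$ and $\hat q^k$ in the same way. Since the patterns agree, $\langle\bar p,\bar q\rangle_S=\langle\hat p^k,\hat q^k\rangle_S=0$. Since $p_S^a,p_S^b\ge0$, we have for $a<k<b$

$$-\hat p^k_S/\tau_k\le\bar p_S\le\hat p^k_S/\sigma_k, \tag{9}$$

and likewise for $q$.

The vector $Y(\bar p,\bar q)$ is a convex combination of the vectors $Y(\Delta x^l,\Delta z^l)$, $a\le l<b$. Lemma 3.1 thus gives

$$\|Y(\Delta x^k-\bar p,\Delta z^k-\bar q)\|\le\eta. \tag{10}$$

As $Y(x^k-\hat p^k,z^k-\hat q^k)$ vanishes for $k=a$ and $k=b$, its norm is at most $\eta\min(\sigma_k,\tau_k)$. Applying (5), we obtain

$$\langle\hat p^k,z^k\rangle_S+\langle\hat q^k,x^k\rangle_S\le\Gamma_k+\tfrac14\eta^2\min(\sigma_k,\tau_k)^2 .$$

Let $f_k=\langle\bar p,z^k\rangle_S+\langle\bar q,x^k\rangle_S$. The last inequality and (9) imply

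$$-\frac{\Gamma_k}{\tau_k}-\frac{\eta^2T}4\le f_k\le\frac{\Gamma_k}{\sigma_k}+\frac{\eta^2T}4\qquad(a<k<b).$$

On the other hand, (5) and (10) give $\langle\Delta x^k-\bar p,\Delta z^k-\bar q\rangle_S\ge-\eta^2/4$. Expanding this, we find

$$h_k\langle\Delta x^k,\Delta z^k\rangle_S\ge f_{k+1}-f_k-\frac{\eta^2T}4\ge-\frac{\Gamma_{k+1}}{\tau_{k+1}}-\frac{\Gamma_k}{\sigma_k}-\frac34\eta^2T .$$

Substitute this in (3), and use $\langle v^k,d^k\rangle_S\ge2\kappa\sqrt{\Gamma_k}$ and $\eta^2T\le\kappa\delta\le\kappa\sqrt{\Gamma_k}$. □

Note that the iterations between $a$ and $b$ may have any patterns. We can now bound both the length of a short window and the loss within it. Let

$$g:=\frac{\kappa}{4\sqrt n},\qquad c_1:=\frac{\beta^5g^4}4 .$$

**Lemma 3.3.** *A short window satisfies $T\le13\cdot2^nH$ and $\Gamma_K\ge c_1^{2^n}\Gamma_J$.*

**Proof:**
Start with $a=J$, let $b$ be the last iteration in the window with the same pattern as $a$, and repeat from $b+1$. No pattern is used twice. The window thus splits into at most $2^n$ pieces $[a,b]$, joined by single steps. By Lemma 3.1, a joining step has length at most $H$ and retains a fraction $\beta$ of $\Gamma$. It suffices to prove for each piece with $a<b$ that

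$$\sigma_b\le12H\qquad\text{and}\qquad\Gamma_b\ge\tfrac14\beta^4g^4\,\Gamma_a. \tag{11}$$

If $\sigma_k\ge4H$ and $\tau_{k+1}\ge4H$, then (8) gives $\Gamma_{k+1}-\Gamma_k\ge h_k\kappa\delta/2$. These steps are consecutive, so their total length is at most $2G^2/(\kappa\delta)\le2H$. The steps with $\sigma_k<4H$ have total length at most $5H$, and so do those with $\tau_{k+1}<4H$. This proves the first part of (11).

For the second part we use only (6)–(8). These inequalities are preserved if all $\Gamma_k$ are divided by $\Gamma_a$ and all $h_k$ by $\sqrt{\Gamma_a}$. So assume $\Gamma_a=1$, and put $s=1/(2\sqrt n)$. From (7),

$$\Gamma_l\ge\Gamma_k-n(\sigma_l-\sigma_k)^2\qquad(a\le k\le l\le b). \tag{12}$$

We claim that

$$\Gamma_k(1+s/\tau_k)\ge\beta g^2\qquad(a\le k<b). \tag{13}$$

This is clear for $k=a$. Suppose that it holds for some $k<b-1$. If $\Gamma_k\ge g^2$, then it holds for $k+1$ by (6). If $\Gamma_k<g^2$, then (12) forces $\sigma_k>s$, and moreover $\kappa\sqrt{\Gamma_k}\ge\kappa\Gamma_k/g=2\Gamma_k/s$. Hence (8) yields

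$$\Gamma_{k+1}\frac{\tau_k}{\tau_{k+1}}\ge\Gamma_k\left(1+\frac{h_k}s\right)\ge\Gamma_k\frac{s+\tau_k}{s+\tau_{k+1}} .$$

In other words, the left side of (13) does not decrease in this step. The claim follows.

Finally, let $s'=\beta^2g^2s$. If $\tau_a\le s'$, then $\Gamma_b\ge3/4$ by (12). Otherwise, let $k$ be the last index with $\tau_k>s'$. Then $\Gamma_k\ge\beta^3g^4/2$ by (13). Using (6) and (12), we get $\Gamma_b\ge\beta\Gamma_k-n(s')^2\ge\beta^4g^4/4$. □

We arrive at the main result for linear programming.

**Theorem 3.1.** *For each $n$ and all $\gamma,\alpha\in(0,1)$ there is a constant $c=c(n,\gamma,\alpha)>0$ with the following property. Consider a linear program with $n$ variables and a positive initial pair in $\mathcal N(\theta_0)$, $\theta_0>0$. Every sequence generated by V-space directions with step lengths $0<t_k\le\alpha t_k(0)$ stays in $\mathcal N(c\theta_0)$.*

*In particular, under Rule A with $0\le\theta\le c\theta_0/2$, every iteration multiplies the gap by at most the factor (2), with $r=1$ and $\bar\theta=c\theta_0$.*

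**Proof:**
Define

$$R^2=nc_1^{-2^n},\qquad M=\frac{14\cdot2^nR^2}{\beta^3\kappa},\qquad c_2=\frac{\kappa}{48nM^2}.$$

Fix a finite initial part of the sequence. Let $\delta_j$ be the minimum, over this part, of the $j$-th smallest component of $v^k/\sqrt{\mu_k}$. Then $\delta_n\ge1$. We show for $j<n$ that

$$\delta_j\ge c_2\min(\delta_{j+1},\gamma\theta_0/2). \tag{14}$$

The first assertion then holds with $c=c_2^{n-1}\gamma/2$, and the second follows from Lemma 2.3.

Let $\delta=\delta_j$ and $\zeta=\min(\delta_{j+1},\gamma\theta_0/2)$, and suppose that $\delta<c_2\zeta$. Put $G=R\delta/\beta$. Then $G\le M\delta<\zeta$ and $14\cdot2^nH=M\delta$. By the choice of $c_2$, condition (4) holds whenever $T\le M\delta$.

Let the minimum $\delta_j$ be attained in iteration $K$, and scale so that $\mu_K=1$. Let $S$ index the $j$ smallest components of $v^K$. We have

$$\Gamma_K\le n\delta^2,\qquad\Gamma_k\ge\delta^2\ \ (k\le K),\qquad\Gamma_0\ge\theta_0^2>R^2\delta^2 .$$

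Let $J$ be the last index below $K$ with $\Gamma_J>R^2\delta^2$. A step retains a fraction $\beta$ of each variable, so $\Gamma_J\le\Gamma_{J+1}/\beta^2\le G^2$. Thus $\Gamma_k\le G^2<\zeta^2$ for $J\le k\le K$. By the definition of $\delta_{j+1}$, at most $j$ components of $v^k$ are below $\zeta$, and these must be the components in $S$. Hence $[J,K]$ is a window.

Its steps have length at most $H$. If its length exceeded $13\cdot2^nH$, some window $[J',K]$ would have a length in $(13\cdot2^nH,\,14\cdot2^nH]$. That window would be short, contradicting Lemma 3.3. So $[J,K]$ itself is short, and Lemma 3.3 gives $\Gamma_K>c_1^{2^n}R^2\delta^2=n\delta^2$. This contradiction proves (14). □

## 4. Worst-case analysis for semidefinite programming

### 4.1. An instance

Let $n=m+2$ with $m\ge1$, and consider

$$\min\left\{\xi\ \middle|\ X=\mathrm{diag}(X_1,sI_m)\succeq0,\ \ X_1=\begin{pmatrix}\xi&s\\s&1\end{pmatrix}\right\}. \tag{15}$$

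This problem minimizes $s^2$ subject to $m$ copies of the constraint $s\ge0$. Repeating a constraint is a familiar way to shape the central path; see [3]. The dual minimizes $Z_{22}$ subject to $Z\succeq0$, $Z_{11}=1$ and $2Z_{12}+\sum_{i\ge3}Z_{ii}=0$. Both optimal values are zero.

We pair a positive definite $X$ with the dual feasible solution

$$Z=\mathrm{diag}\left(\mathrm{adj}\,X_1,\ \frac{2s}mI_m\right),\qquad\mathrm{adj}\,X_1=\begin{pmatrix}1&-s\\-s&\xi\end{pmatrix}. \tag{16}$$

Then $V=\mathrm{diag}(vI_2,bI_m)$, where $v^2=\xi-s^2$ and $b^2=2s^2/m$. Let $\rho=v/b$. The central path consists of the pairs with $\rho=1$. For $0<\rho\le1$ and $0<r\le1$, define

$$g=\left(\frac{\gamma\sqrt\mu}b\right)^r,\qquad e=\frac g{1-g}(\rho^{2-r}-\rho^2),\qquad R^2=\frac m2+\rho^2,\qquad\omega=\frac{\gamma^r}{1-\gamma^r}.$$

Since $n\mu=(m+2\rho^2)b^2\le nb^2$, we have $g\le\gamma^r$, and therefore

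$$0\le e\le\omega\rho(1-\rho). \tag{17}$$

**Lemma 4.1.** *The pair $(X(t),Z(t))$ is again of the form (15)–(16). With $y=t(1-g)/r$, there holds*

$$b(t)=(1-y)b,\qquad\frac{v(t)^2}{b^2}=P(y):=\rho^2(1-y)^2+2ey-R^2y^2 .$$

*If $\omega^2<m/2$, then $t(0)$ corresponds to the unique positive root $\bar y$ of $P$, and $\bar y<1$.*

**Proof:**
We may take $L_d=W^{1/2}$, where $W=\mathrm{diag}(W_1,(s/b)I_m)$ and $W_1=X_1/v$. We have $D_v=\mathrm{diag}(d'I_2,d''I_m)$ with

$$d'=(g\rho^{1-r}-\rho)b/r,\qquad d''=-(1-g)b/r,$$

and (1) becomes $\Delta X+W\Delta ZW=D_vW$. We try the direction that is induced in (15)–(16) by increments $\Delta\xi$ and $\Delta s$. It lies in $\mathcal L\times\mathcal L^\perp$. Since $\det W_1=1$, every $2\times2$ matrix $A$ satisfies

$$A+W_1(\mathrm{adj}\,A)W_1=\mathrm{tr}(W_1^{-1}A)\,W_1 .$$

The system therefore reduces to

$$\Delta\xi-2s\Delta s=vd',\qquad2\Delta s=d''\sqrt{m/2}.$$

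These equations are solvable, so they describe the unique solution of (1). They give $b(t)=b+td''$ and $v(t)^2=v^2+2tvd'-\frac m2t^2(d'')^2$, which are the stated formulas.

The quadratic $P$ is strictly concave, $P(0)>0$, and $P(1)\le2\omega\rho-\rho^2-m/2\le\omega^2-m/2$. This proves the last claim. □

### 4.2. Convergence to a nonoptimal pair

**Theorem 4.1.** *Let $0<r\le1$, $n\ge3$ and $3\omega/\sqrt{n-2}<\alpha<1$. Apply Rule A with $\theta=0$ to problem (15), starting from any point on the central path. Then the iterates converge, and neither the primal nor the dual limit is optimal.*

**Proof:**
Let $\alpha^*=3\omega/\sqrt m$, and consider an iterate with $\rho\le1$. Since $P(\rho/(R+\rho))\ge0$, we have $\bar y\ge\rho/(R+\rho)$. Together with (17), this gives

$$\frac{2e}{R^2\bar y}\le\frac{2\omega(1-\rho)(1+\rho/R)}R\le\frac{2\sqrt2\,\omega}{\sqrt m}(1-\rho)(1+\sqrt2\rho)\le\alpha^*,$$

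where we used $(1-\rho)(1+\sqrt2\rho)\le1.04$. Rule A takes $y=\alpha\bar y$. By Lemma 4.1 and $R\bar y\ge\rho/2$, the next ratio $\rho_+$ satisfies

$$(1-y)^2(\rho^2-\rho_+^2)=y(R^2y-2e)\ge\alpha(\alpha-\alpha^*)R^2\bar y^2\ge\tfrac14\alpha(\alpha-\alpha^*)\rho^2 .$$

Hence

$$\rho_{k+1}^2\le\left(1-\tfrac14\alpha(\alpha-\alpha^*)\right)\rho_k^2\qquad\text{for all }k. \tag{18}$$

From $P(\bar y)=0$ we also get $\frac m2\bar y^2\le\rho^2+2e\bar y$, so that $\bar y\le4e/m+\rho\sqrt{2/m}\le3\rho$. Thus $\sum_ky_k<\infty$, while $y_k\le\alpha$. It follows that $s_k=s_0\prod_{l<k}(1-y_l)$ has a limit $s_\infty>0$. Since $v_k\to0$, both objective values tend to $s_\infty^2>0$. □

**Remark.** Problem (15) has no strictly complementary solution, but this is not the cause of the failure. Replace the objective by $\xi-2as$ with $a>0$, and $2s/m$ in (16) by $2(s-a)/m$. The optimal pair at $s=a$, $\xi=a^2$ then has ranks $n-1$ and $1$. With $\nu=a/s$ and $\chi=(2-2\nu)/(2-\nu)$, the computation in Lemma 4.1 gives $s(t)=(1-\chi y)s$ and

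$$\frac{b(t)^2}{b^2}=(1-\chi y)\left(1-\frac{\chi y}{1-\nu}\right),\qquad\frac{v(t)^2}{v^2}=1+2\left(\frac e\rho-\rho\right)\frac y\rho-\frac{m\chi^2}{2(1-\nu)}\left(\frac y\rho\right)^2 .$$

For small $\nu_0>0$, the quantities $\bar y/\rho$ and $\rho_+/\rho$ therefore extend continuously to $(\rho,\nu)\in[0,1]\times[0,\nu_0]$. By Lemma 4.1, (18) and compactness, we can choose $\nu_0<1$ such that $\bar y$ and $\rho_+/\rho$ are uniformly below $1$ on this set. As above, it follows that $s_k\ge c's_0$ for a constant $c'>0$, as long as the preceding iterates have $\nu\le\nu_0$. From a central point with $s_0\ge a/(c'\nu_0)$ this holds for all $k$, and the gap stays bounded away from zero.

### 4.3. Small step fractions

For the V-space direction with $\gamma\le1/2$, Theorem 4.1 applies to all $\alpha>6\gamma/\sqrt{n-2}$. This order cannot be improved.

**Theorem 4.2.** *Let $r=1$, $\gamma\le1/2$, $\alpha\le\gamma/(4\sqrt n)$ and $0<\theta_0\le1/2$. For every pair (P), (D), Rule A with $\theta=0$ maps the positive definite pairs in $\mathcal N(\theta_0)$ into $\mathcal N(\theta_0)$. From such a pair, the gap therefore decreases at the rate (2) with $\bar\theta=\theta_0$.*

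**Proof:**
Let $\mu=1$ and $t=\alpha t(0)$. Lemma 2.1(a) gives $t\le\alpha\le1/8$. By Lemma 2.2, we may assume that $t>\gamma\theta_0/(2n)$, which implies $\alpha^2\theta_0\le t\gamma/8$. Put

$$M=V+tD_v,\qquad N=\alpha V+tD_v,\qquad\ell=\theta_0(1-(1-\gamma)t).$$

Then $\ell^2\ge\theta_0^2\mu(t)$. With $E=V-\theta_0I\succeq0$, we can write

$$N=(\alpha-t)E+a_0I,\qquad M\pm\ell I=(1-t)E+a_\pm I,$$

where

$$a_0=(\alpha-t)\theta_0+t\gamma,\qquad a_-=t\gamma(1-\theta_0),\qquad a_+=2\theta_0(1-t)+t\gamma(1+\theta_0).$$

Using $a_0\le\alpha\theta_0+t\gamma$, we obtain $\alpha a_0\le t\gamma/4\le a_-$ and

$$a_-a_+-a_0^2\ge t\gamma\theta_0\left(2(1-\theta_0)(1-t)-t\gamma\theta_0-2\alpha-\tfrac18\right)>0 .$$

So the number $q=a_0/a_-$ satisfies $1\le q\le1/\alpha$ and $qa_0\le a_+$. Since $0\le\alpha-t\le\alpha(1-t)$, it follows that $N/q\preceq M-\ell I$ and $qN\preceq M+\ell I$. Feasibility of the step $t(0)$ means that $N\pm tQ\succeq0$. Therefore

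$$\begin{pmatrix}M-\ell I&tQ\\tQ&M+\ell I\end{pmatrix}\succeq\begin{pmatrix}N/q&tQ\\tQ&qN\end{pmatrix}\succeq0 .$$

The matrix on the left is orthogonally similar to $\begin{pmatrix}M+tQ&-\ell I\\-\ell I&M-tQ\end{pmatrix}$. Taking a Schur complement gives $M+tQ\succeq\ell^2(M-tQ)^{-1}$, that is, $\lambda_1(X(t)Z(t))\ge\ell^2$. □

### 4.4. The width of the neighborhood

For $\theta>0$, the neighborhood prevents the failure in Theorem 4.1. For large $n$ the iterates then creep along its boundary, and widening it slows the method down.

**Theorem 4.3.** *Consider Rule B with $r=1$ and $\gamma,\theta\in(0,1)$, so that $\omega=\gamma/(1-\gamma)$. Let $k^*$ be the number of iterations needed to reach a gap of at most $\epsilon$, and let $L=\log(X^{(0)}\bullet Z^{(0)}/\epsilon)>0$. Then*

$$k^*\le\left\lceil\frac{nL}{\gamma(1-\gamma)\theta(1-\theta)}\right\rceil .$$

*If $\sqrt{n-2}\ge100\omega$, then every run on problem (15) that starts on the central path satisfies*

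$$k^*\ge\frac{(1-\gamma)(n-2)}{300\,\gamma\theta}\left(L-\frac{200}{\sqrt{n-2}}\right).$$

**Proof:**
The upper bound follows from Lemmas 2.1(a) and 2.2, as in [10]. For the lower bound, consider an iterate with $\rho\le1$, and substitute $u=y/(1-y)$ in Lemma 4.1. Then $b(t)=b/(1+u)$ and

$$\rho(t)^2=\rho^2+2eu-Au^2,\qquad A:=R^2-2e\ge m/2-\omega^2\ge0.49m .$$

By (17), $\rho(t)^2\le\rho^2+e^2/A\le\rho^2+(1-\rho)^2\le1$. Hence a feasible step leads into $\mathcal N(\theta)$ if and only if

$$\rho(t)^2\ge\rho_*^2:=\frac{m\theta^2}{n-2\theta^2}.$$

Note that $\rho_*\le\theta$. Put

$$p=\sqrt{\rho^2-\rho_*^2},\qquad f=\frac e{\sqrt A},\qquad\nu=\frac\omega{0.7\sqrt m}\le\frac1{70},$$

so that $f\le\nu\rho\le\nu(p+\theta)$. The steps that lead into $\mathcal N(\theta)$ form an interval $0\le u\le\bar u$, where $\bar u$ is the positive root of $p^2+2eu-Au^2$. We have

$$\bar u\le(2f+p)/\sqrt A\le2 .$$

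The step $t(\theta)/2$ corresponds to $u=\bar u/(2+\bar u)$. So Rule B takes $u=\chi\bar u$ for some $\chi\in[1/4,1]$, and the next value of $p$ satisfies

$$p_+^2=(1-\chi^2)p^2+2\chi(1-\chi)e\bar u\le\tfrac{15}{16}p^2+\tfrac12f(2f+p)\le\left(\tfrac{31}{32}p+f\right)^2 .$$

Thus $p_+\le\frac{63}{64}p+\nu\theta$. As $p_0\le1$, we get $\sum_{l<k}p_l\le64(1+k\nu\theta)$, and hence

$$\sum_{l<k}u_l\le\frac{66+68k\nu\theta}{0.7\sqrt m}.$$

Finally, $n\mu=(m+2\rho^2)b^2$ gives

$$\log\frac{\mu_0}{\mu_k}\le\frac2m+2\sum_{l<k}u_l\le\frac{200}{\sqrt m}+\frac{300\,k\omega\theta}m ,$$

which is the claim. □

For $\gamma,\theta\le1/2$, $n\ge10^4+2$ and $L\ge4$, the two bounds differ by at most an absolute factor. Now fix $\gamma$, $L$ and $n$ in this range, take $t_k=t_k(\theta)/2$ from a central start, and let $\theta\to0$. The iteration count on (15) grows like $1/\theta$. By Theorem 3.1, it stays bounded uniformly over all linear programs with $n$ variables.

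## 5. Powers above the square root

It remains to show that the range $r\le1$ in Theorem 4.1 is exact. For $r>1$, the centering term of a group of very small eigenvalues is stronger than the second order effect of all the others. No patterns are needed in this case.

**Theorem 5.1.** *Let $1<r\le2$ and $\gamma,\alpha\in(0,1)$. There is a constant $c=c(n,r,\gamma,\alpha)>0$ with the following property. For every pair (P), (D) of order $n$, a sequence with step lengths $0<t_k\le\alpha t_k(0)$ that starts from a positive definite pair in $\mathcal N(\theta_0)$, $\theta_0>0$, stays in $\mathcal N(c\theta_0)$. In particular, Rule A with $0\le\theta\le c\theta_0/2$ reduces the gap at the rate (2) with $\bar\theta=c\theta_0$.*

**Proof:**
Fix a finite initial part of the sequence. Let $\delta_j^2$ be the minimum, over this part, of $\sum_{i\le j}\lambda_i(X^{(k)}Z^{(k)})/\mu_k$. Then $\delta_1\le\dots\le\delta_n=\sqrt n$. Put

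$$C_0=\left(\frac{32n}{\beta^2\gamma^4}\right)^{1/(r-1)},\qquad C_1=\frac{2\sqrt n\,C_0}{\gamma\beta^2}.$$

We show that

$$\delta_j<\theta_0\quad\Longrightarrow\quad\delta_{j+1}/\delta_1\le C_1(\delta_j/\delta_1)^2. \tag{19}$$

Applying (19) up to the first $j$ with $\delta_j\ge\theta_0$ gives $\delta_1\ge C_1^{-2^n}\theta_0$. Together with Lemma 2.3, this proves the theorem.

Let $\delta_j<\theta_0$. This minimum is not attained at the initial pair, so it is first attained after some step $k$. Consider that step, with $\mu_k=1$ and $v_1\le\dots\le v_n$, and put $G^2=\Sigma_j(0)$. By Lemma 2.1(a) and (c),

$$\Sigma_j(t_k)\le\delta_j^2<G^2,\qquad\Sigma_j(t)\le\delta_j^2/\beta^2<G^2/\beta^2\quad(0\le t\le t_k). \tag{20}$$

In particular, $\delta_1\le G\le\delta_j/\beta$. Let $\zeta=\gamma\delta_{j+1}/(2\sqrt n)$, so that $\zeta\le\gamma/2$ and $v_{j+1}\ge\zeta$. If (19) fails, then

$$\zeta\ge C_0G^2/\delta_1\ge C_0G .$$

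For $i\le j$ we then have $\delta_1\le v_i\le G\le\gamma/2$, and hence $\frac14\gamma^2v_i^{1-r}\le d_i\le\delta_1^{1-r}$. It follows that

$$g:=\sum_{i\le j}v_id_i\ge\tfrac14\gamma^2G^{2-r}.$$

Choose

$$t=\min\left(t_k,\frac{G^2}{\beta^2g}\right)\le\frac{4G^r}{\beta^2\gamma^2}\le\frac12 .$$

For $i\le j$ we have $0<v_i+td_i\le5G^2/(\beta^2\gamma^2\delta_1)\le\zeta/2$, whereas $v_i+td_i\ge(1-t)v_i\ge\zeta/2$ for $i>j$. The minimum in Lemma 2.1(b) is thus attained by $S=\{1,\dots,j\}$, so that

$$\Sigma_j(t)\ge G^2+2tg-t^2\sum_{i>j}d_i^2 .$$

Moreover,

$$t\sum_{i>j}d_i^2\le2nt\zeta^{2-2r}\le\frac{8n}{\beta^2\gamma^2}C_0^{2-2r}G^{2-r}\le g .$$

Hence $\Sigma_j(t)\ge G^2+tg$. For either of the two possible values of $t$, this contradicts (20). □

We do not know whether Theorem 3.1 extends to any $r<1$, or how far its dependence on $n$ can be reduced.

## References

[1] Cottle, R.W., Pang, J.-S. and Stone, R.E., *The Linear Complementarity Problem*, Academic Press, Boston, 1992.

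[2] Darvay, Zs., "New interior point algorithms in linear programming," *Advanced Modeling and Optimization* 5 (2003) 51–92.

[3] Deza, A., Nematollahi, E. and Terlaky, T., "How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds," *Mathematical Programming* 113 (2008) 1–14.

[4] Kojima, M., Megiddo, N. and Mizuno, S., "Theoretical convergence of large-step primal-dual interior point algorithms for linear programming," *Mathematical Programming* 59 (1993) 1–21.

[5] Kojima, M., Mizuno, S. and Yoshise, A., "A primal-dual interior point algorithm for linear programming," in *Progress in Mathematical Programming: Interior Point and Related Methods* (ed. Megiddo, N.), Springer Verlag, New York, 1989.

[6] Monteiro, R.D.C., "Primal-dual path following algorithms for semidefinite programming," *SIAM Journal on Optimization* 7 (1997) 663–678.

[7] Monteiro, R.D.C. and Zhang, Y., "A unified analysis for a class of long-step primal-dual path-following interior-point algorithms for semidefinite programming," *Mathematical Programming* 81 (1998) 281–299.

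[8] Muramatsu, M. and Vanderbei, R.J., "Primal-dual affine-scaling algorithms fail for semidefinite programming," *Mathematics of Operations Research* 24 (1999) 149–175.

[9] Nesterov, Y. and Todd, M.J., "Primal-dual interior-point methods for self-scaled cones," *SIAM Journal on Optimization* 8 (1998) 324–364.

[10] Sturm, J.F. and Zhang, S., "On the long step path-following method for semidefinite programming," *Operations Research Letters* 22 (1998) 145–150.

[11] Sturm, J.F. and Zhang, S., "On weighted centers for semidefinite programming," *European Journal of Operational Research* 126 (2000) 391–407.

[12] Todd, M.J. and Ye, Y., "A lower bound on the number of iterations of long-step primal-dual linear programming algorithms," *Annals of Operations Research* 62 (1996) 233–252.
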